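# Private Bandits That Publish Only Their Pull Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou's lower bound of order $K/\varepsilon$ for private $K$-armed bandits assumes that the whole action sequence is private, although its proof examines little more than pull counts. We ask how much of the bound survives if the counts are published every $w$ rounds and only they must be private. For rewards in $[0,1]$, horizon $T\ge K$ and every $w$, we determine the minimax regret up to logarithms of $T$ (and of $1/\delta$ when $\delta>0$). The result covers $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le 1/(100T)$, and $\rho$-zCDP with $\rho\le 1$.

Write $\eta$ for $\varepsilon$ or $\sqrt\rho$. In the high-privacy range $K/\eta\le T\le 1/(K^3\eta^2)$, the rate is $(1+K/w)/\eta$ when one reward is protected. When a whole user is protected, it is $(1+K/w^{2/3})/\eta$ under zCDP or approximate DP, and $(1+K/\sqrt w)/\eta$ under pure DP. Three requirements with the same rate at $w=1$ thus separate polynomially.

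## 1 Preliminaries

There are $K\ge2$ arms and $T\ge K$ users. User $t$ holds the row $x_t$ of a table $X\in[0,1]^{T\times K}$. In round $t$, a policy $\pi$ chooses an arm $a_t$ and observes $x_{t,a_t}$. Let $N_i(t)$ be the number of pulls of arm $i$ by time $t$, and put $N_i=N_i(T)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Definition 1.1 (Published counts).** For an integer $1\le w\le T$, cut $[T]$ into consecutive *windows* of length $w$, the last possibly shorter. The output $C_w$ lists the number of pulls of each arm in each window. We write $G_{t,i}$ for the indicator that arm $i$ is pulled in the window containing $t$.

Thus $C_1$ is the action sequence and $C_T$ is the final histogram. Both $N_i$ and $G_{t,i}$ are functions of $C_w$, and
$$\sum_{t=1}^T G_{t,i}\le wN_i. \tag{1}$$

**Definition 1.2 (Count privacy).** Two tables are *entry neighbors* if they differ in one entry, and *user neighbors* if they differ in one row. Fix one of these relations, and let $P,P'$ be the laws of $C_w$ on two neighbors. The policy is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon P'(E)+\delta$ for all neighbors and events $E$. It is $\rho$-zCDP if the Rényi divergences satisfy $\mathrm D_\alpha(P\|P')\le\rho\alpha$ for all neighbors and all $\alpha>1$.

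This models a trial or an online experiment that periodically reports its arm sizes. The observer may know everyone else's rewards, but does not see individual assignments. At $w=1$, entry neighbors give the definition of [Zho] and user neighbors give the Table DP of [AB24].

We use the following facts.

**Lemma 1.3 ([DR14; BS16]).** *An $(\varepsilon,0)$-DP mechanism is $\varepsilon^2/2$-zCDP, and its laws on inputs at distance $k$ have KL divergence at most $k\varepsilon$. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

**Lemma 1.4 (Unread entries).** *The probability of a set of action sequences on which $G_{t,i}=0$ does not depend on $x_{t,i}$.*

*Proof.* The probability of $(a_1,\dots,a_T)$ depends only on the entries $x_{u,a_u}$, and $G_{t,i}=0$ implies $a_t\ne i$. ∎

**Minimax regret.** In an instance $\nu$, the entries are independent, and those in column $i$ are identically distributed with mean $\mu_i$. The regret is $\mathcal R_{\nu,\pi}=\sum_i(\max_j\mu_j-\mu_i)\,\mathbb E N_i$. Let $\mathcal R^*=\inf_\pi\sup_\nu\mathcal R_{\nu,\pi}$, where the infimum is over policies that satisfy the chosen privacy constraint. Policies know all the parameters.

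Put $\eta=\varepsilon$ under DP and $\eta=\sqrt\rho$ under zCDP. We index the constraints by $\theta\in\{0,\frac12,1\}$.

| $\theta$ | Neighbors | Privacy | $B_\theta$ |
|---|---|---|---|
| $0$ | entry | $(\varepsilon,\delta)$-DP with $\delta\ge0$, or zCDP | $\dfrac{K}{\eta w}$ |
| $\frac12$ | user | $(\varepsilon,\delta)$-DP with $\delta>0$, or zCDP | $\dfrac{K}{\eta w^{2/3}}+\Big(\dfrac{K^3T}{\eta^2w}\Big)^{1/4}+\sqrt K\Big(\dfrac T\eta\Big)^{1/3}$ |
| $1$ | user | $(\varepsilon,0)$-DP | $\dfrac{K}{\eta\sqrt w}+\Big(\dfrac{K^2T}{\eta}\Big)^{1/3}$ |

Finally, define
$$A=(KT^2)^{1/3}+\sqrt{\frac{KT}{\eta w}},\qquad \Phi_\theta=\min\Big\{T,\ \sqrt{KT}+\frac1\eta+\min\{A,B_\theta\}\Big\}.$$

**Theorem 1.5.** *Let $T\ge K\ge2$, $1\le w\le T$, $0<\eta\le1$ and, under DP, $\delta\le1/(100T)$. In each case of the table,*
$$\Phi_\theta/\ell_1\ \lesssim\ \mathcal R^*\ \lesssim\ \ell_2\,\Phi_\theta\log^2T .$$
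*Here $\ell_1=\sqrt{\log T}$ under zCDP and $\ell_1=1$ otherwise. Also $\ell_2=\sqrt{\log(1/\delta)}$ under user-level DP with $\delta>0$, and $\ell_2=1$ otherwise.*

**Corollary 1.6.** *If in addition $K/\eta\le T\le1/(K^3\eta^2)$, then, up to the same factors,*
$$\mathcal R^*\ \text{is of order}\ \ \frac1\eta\Big(1+\frac{K}{w^{1/(1+\theta)}}\Big).$$

*Proof.* The upper limit on $T$ makes $\sqrt{KT}$, and every term of $B_\theta$ that contains $T$, at most $1/\eta$. The lower limit gives $\min\{T,A\}\ge K/(\eta\sqrt w)$. ∎

The range in the corollary requires $\eta\le K^{-4}$. Within it, the factor $K$ disappears at $w=K$, $K^{3/2}$ and $K^2$ for $\theta=0,\frac12,1$ respectively.

**Earlier work.** At $w=1$, every $\Phi_\theta$ has order $\min\{T,\sqrt{KT}+K/\eta\}$. Under DP this rate is known [SS19; AB22; Zho; Luu26]. Under zCDP, [Zho] completes the two-arm case, and [AB24] prove a privacy term $\sqrt{K/\rho}$ for a stronger, interactive definition.

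Our question comes from the $K$-arm proof in [Zho]. That proof applies group privacy to reward *tapes*, which are indexed by pull number rather than by user. With privacy of tapes, a single event $\{N_i>m\}$ is enough to run the argument. This suggests that private final counts already force regret $K/\varepsilon$. Theorem 1.5 shows that they do not when privacy is defined on the users' table.

The closest work is by Luu [Luu26], who determines the minimax regret under joint DP up to logarithms. There the observer sees every action except the protected user's. Our user-level rates at $w=T$ coincide with those rates, and we borrow several ideas from that paper, as indicated below. To our knowledge, count privacy and the dependence on $w$ have not been treated before.

## 2 Warm Up: Single-Entry Case

This section proves the lower bound for $\theta=0$. Entry neighbors are also user neighbors, so everything here applies in all three cases. The main step shows that an optimal arm must be pulled many times. It combines the truncated event of [Zho] with Lemma 1.4, whose $w=1$ version is used in [Luu26, Theorem 4].

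Fix a private policy. Let $R$ be the larger of $\sqrt{KT}$ and its worst-case regret. Every policy has worst-case regret $\Omega(\sqrt{KT})$ when $T\ge K$ [ACFS02, Theorem 5.1 and its proof], so it suffices to bound $R$ from below. We may assume $R\le T/32$, and we set
$$\Delta=8R/T\le1/4 .$$
By Lemma 1.3, the policy is $(\bar\varepsilon,\bar\delta)$-DP with $\bar\delta=1/(100T)$, where $\bar\varepsilon=\eta$ under DP and $\bar\varepsilon=3\eta\sqrt{\log(100T)}$ under zCDP.

Consider a Bernoulli instance with all means at most $1/2$, and an arm $i$ of mean $1/2$. Let $\mathbb P_\mu$ be the law obtained by changing this mean to $\mu$. The regret bound at $\mu=1/2+\Delta$ gives
$$\mathbb P_{1/2+\Delta}[N_i\le T/2]\le\frac{R}{\Delta T/2}=\frac14. \tag{2}$$
For any event $E$ determined by $C_w$, differentiating the product measure gives
$$-\frac{d}{d\mu}\mathbb P_\mu[E]=\sum_{t=1}^T\big(\mathbb P_\mu[E\mid x_{t,i}=0]-\mathbb P_\mu[E\mid x_{t,i}=1]\big). \tag{3}$$

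**The term $1/\eta$.** Let all means equal $1/2$. At most one arm is pulled more than $T/2$ times, so some arm $i$ has $\mathbb P_{1/2}[N_i\le T/2]\ge1/2$. Each summand in (3) is at most $\eta+\bar\delta$, by DP or, under zCDP, by Pinsker's inequality. Integrating (3) and using (2), we get $1/4\le\Delta T(\eta+\bar\delta)$. Hence $R\gtrsim1/\eta$.

The weighted AM–GM inequality gives
$$B_\theta\lesssim\sqrt{KT}+K/\eta. \tag{4}$$
The lower bounds of Theorem 1.5 are therefore proved for $K\le4$. For the rest of Sections 2 and 3, assume $K\ge5$. Define
$$n=\min\Big\{\frac T2,\ \max\Big\{\frac1{32\Delta^2},\ \frac1{32\,\bar\varepsilon w\Delta}\Big\}\Big\}.$$

**Claim 2.1.** *In any Bernoulli instance with all means at most $1/2$, every arm $i$ of mean $1/2$ satisfies $\mathbb P[N_i\ge n]\ge1/2$.*

*Proof.* Let $E=\{N_i<n\}$. By (2), it suffices to show that $\mathbb P_{1/2}[E]-\mathbb P_{1/2+\Delta}[E]\le1/4$.

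Suppose first that $n\le1/(32\Delta^2)$. This case does not use privacy, so we may generate the rewards from tapes. The event $E$ is determined by the policy's coins, the other tapes and the first $\lceil n\rceil-1$ entries of tape $i$. Each of these entries contributes KL divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. Pinsker's inequality bounds the difference by $\sqrt{2n\Delta^2}\le1/4$.

Otherwise $n\le1/(32\bar\varepsilon w\Delta)$. Let $E_t=E\cap\{G_{t,i}=1\}$, which is determined by $C_w$. For $\mu\in[1/2,3/4]$,
$$\begin{aligned}
-\frac{d}{d\mu}\mathbb P_\mu[E]
&\overset{(a)}=\sum_t\big(\mathbb P_\mu[E_t\mid x_{t,i}=0]-\mathbb P_\mu[E_t\mid x_{t,i}=1]\big)\\
&\overset{(b)}\le\sum_t\big(\bar\varepsilon\,\mathbb P_\mu[E_t\mid x_{t,i}=0]+\bar\delta\big)\\
&\overset{(c)}\le4\bar\varepsilon\sum_t\mathbb P_\mu[E_t]+\bar\delta T
\ \overset{(d)}\le\ 4\bar\varepsilon wn+\frac1{100}.
\end{aligned}$$
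Here (a) uses (3) and Lemma 1.4, (b) uses privacy and $1-e^{-\bar\varepsilon}\le\bar\varepsilon$, (c) uses $\mathbb P_\mu[x_{t,i}=0]\ge1/4$, and (d) applies (1) on $E$. Integrating over $[1/2,1/2+\Delta]$ gives at most $1/8+1/400$. ∎

Apply the claim with all means equal to $1/2$. This gives $T\ge Kn/2$, so $n<T/2$ and $n$ equals the inner maximum in its definition. The *exploration rate* $\gamma=Kn/(2T)$ therefore satisfies
$$1\ \ge\ \gamma\ \gtrsim\ \max\Big\{\frac{KT}{R^2},\ \frac{K}{\bar\varepsilon wR}\Big\}. \tag{5}$$
In particular $R\gtrsim K/(\bar\varepsilon w)$, which completes the lower bound for $\theta=0$.

## 3 General Case

We now protect whole users. Optimal arms must often be pulled $n$ times, while the policy cannot afford $n$ pulls of many poor arms. The counts therefore reveal which arms are poor. This tension also drives the lower bounds of [Luu26], with $n\asymp1/\Delta^2$.

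Two further ingredients produce the dependence on $w$. One is the larger value of $n$ in Claim 2.1. The other is a fingerprinting statistic [BUV14; DSSUV15] restricted to the arms present in one window, with a prior under which the regret controls its variance.

**Claim 3.1.** *For $\theta\in\{\frac12,1\}$,*
$$R\gtrsim\gamma T\qquad\text{or}\qquad R\gtrsim\frac{\gamma K}{\eta\,\min\{K,\gamma w\}^{1-\theta}} .$$

*Proof.* Put $Y_i=\mathbb 1\{N_i\ge n\}$ and $D=12R/((K-1)n)$. Then
$$\gamma DT/12\le R\le\gamma DT/6. \tag{6}$$
If $D>1/4$, the first alternative holds, so assume $D\le1/4$. In the Bernoulli instances below, arm $1$ has mean $1/2$, and sums over $i$ run from $2$ to $K$.

**Pure DP Case.** Let $\sigma_2,\dots,\sigma_K$ be independent fair bits, and set $\mu_i=1/2-D\sigma_i$. Write $p_{i,b}=\mathbb P[Y_i=1\mid\sigma_i=b]$. Claim 2.1 gives $p_{i,0}\ge1/2$. The regret bound gives $\frac12Dn\sum_ip_{i,1}\le R$, that is, $\sum_ip_{i,1}\le(K-1)/6$. The mutual information thus satisfies
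$$I(\sigma;C_w)\overset{(a)}\ge\sum_iI(\sigma_i;Y_i)\overset{(b)}\ge\frac12\sum_i(p_{i,0}-p_{i,1})^2\overset{(c)}\ge\frac{K-1}{18},$$
where (a) uses independence of the bits, (b) is Pinsker's inequality, and (c) is Cauchy–Schwarz.

For an upper bound, draw a table $X^0$ of independent fair bits. Select each row independently with probability $2D$. Form $X^\sigma$ by setting to zero, in each selected row, all entries $i$ with $\sigma_i=1$. The rows of $X^\sigma$ are independent and their entries have the correct means. The policy reads only one entry per row, so $C_w$ has the same law $P_\sigma$ on $X^\sigma$ as in the Bernoulli instance.

The two tables differ in at most $2DT$ rows on average. Joint convexity of KL divergence and Lemma 1.3 give
$$I(\sigma;C_w)\le\mathbb E_\sigma\,\mathrm{KL}(P_\sigma\|P_0)\le2\varepsilon DT.$$
Hence $DT\gtrsim K/\varepsilon$, and (6) gives $R\gtrsim\gamma K/\varepsilon$.

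**Approximate DP and zCDP Case.** Let $v_2,\dots,v_K$ be independent and uniform on $[0,1]$, and set
$$\mu_i=1/2-Dv_i^2\in[1/4,1/2].$$
The regret bound reads
$$\mathbb E\sum_iv_i^2N_i\le R/D. \tag{7}$$
The function $g_i(u)=\mathbb E[Y_i\mid v_i=u]$ is a polynomial, and $g_i(0)\ge1/2$ by Claim 2.1. Integration by parts, $Y_i\le N_i/n$ and (7) give
$$-\sum_i\int_0^1(1-u^3)g_i'(u)\,du=\sum_i\big(g_i(0)-3\,\mathbb E[v_i^2Y_i]\big)\ge\frac{K-1}2-\frac{3R}{Dn}=\frac{K-1}4. \tag{8}$$
Differentiating the law of column $i$, we also have
$$-g_i'(u)=2Du\sum_t\mathbb E\Big[Y_i\,\frac{x_{t,i}-\mu_i}{\mu_i(1-\mu_i)}\ \Big|\ v_i=u\Big].$$
By Lemma 1.4, $Y_i(1-G_{t,i})$ is independent of $x_{t,i}$ given $v$. We may therefore replace $Y_i$ by $Y_iG_{t,i}$ in the $t$-th term. Define
$$c_i=\frac{v_i(1-v_i^3)}{\mu_i(1-\mu_i)}\in[0,6v_i],\qquad F_t(C)=\sum_ic_i\,Y_i(C)\,G_{t,i}(C)\,(x_{t,i}-\mu_i).$$
Then $|F_t|\le5(K-1)$, and (8) becomes
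$$\frac{K-1}4\le2D\sum_t\mathbb E F_t(C_w). \tag{9}$$

Let $C'_w$ be the output when row $t$ is replaced by a copy that is independent given $v$. The function $F_t$ still uses the original row. Given $v$, the output $C'_w$ is independent of $x_t$ and has the same law as $C_w$. Consequently,
$$\mathbb EF_t(C_w')=0,\qquad\mathbb EF_t(C'_w)^2\le9m_t,\qquad\text{where }m_t=\mathbb E\sum_iv_i^2G_{t,i}.$$

Condition on $v$ and both tables, and let $P,P'$ be the two output laws. Under zCDP, we have $\chi^2(P\|P')\le e^{2\rho}-1\le7\rho$, so Cauchy–Schwarz gives
$$\mathbb E_PF_t-\mathbb E_{P'}F_t\le\sqrt{7\rho\,\mathbb E_{P'}F_t^2}.$$
Under DP, integrating the tails of the positive and negative parts of $F_t$ gives
$$\mathbb E_PF_t-\mathbb E_{P'}F_t\le(e^\varepsilon-1)\,\mathbb E_{P'}|F_t|+10\delta(K-1).$$
After averaging, both cases yield $\mathbb EF_t(C_w)\le9\eta\sqrt{m_t}+10\bar\delta(K-1)$. Since $20D\bar\delta T\le1/20$, inequality (9) implies
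$$\frac{K-1}5\le18D\eta\sum_t\sqrt{m_t}. \tag{10}$$

Each $m_t$ is at most $K$. Moreover, (1), (7) and (6) give
$$\sum_tm_t\le w\,\mathbb E\sum_iv_i^2N_i\le\frac{wR}D\le\gamma wT.$$
This step is the reason for the quadratic prior: the squared weight of an arm is at most a constant times its gap divided by $D$. It follows that $\sum_t\sqrt{m_t}\le T\sqrt{\min\{K,\gamma w\}}$. Substituting into (10) and using (6) gives the second alternative. ∎

It remains to insert the two lower bounds on $\gamma$ from (5).

- The first alternative gives $R^3\gtrsim KT^2$ and $R^2\gtrsim KT/(\bar\varepsilon w)$.
- For $\theta=1$, the second gives $R^3\gtrsim K^2T/\eta$ and $R^2\gtrsim K^2/(\eta^2w)$.
- For $\theta=\frac12$, the second gives both $R\gtrsim\gamma\sqrt K/\eta$ and $R^2\gtrsim\gamma K^2/(\eta^2w)$. Hence
$$R^3\gtrsim\frac{K^{3/2}T}\eta,\qquad R^4\gtrsim\frac{K^3T}{\eta^2w},\qquad R^3\gtrsim\frac{K^3}{\eta^2\bar\varepsilon w^2}.$$

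Since $\bar\varepsilon\lesssim\ell_1\eta$, we get $R\gtrsim\min\{A,B_\theta\}/\ell_1$ in every case. Together with Section 2, this proves all the lower bounds of Theorem 1.5.

## 4 A Matching Policy

The policy is a phased private elimination scheme [SS19]. As in [Luu26], it mixes exploration with plays of a leader, selects the leader by the exponential mechanism [MT07], and eliminates arms using separately calibrated Laplace noise. We also follow that paper in comparing with a reference law that omits the protected user.

The amplification in [Luu26] comes from independent random allocation (see also [FS25]), and its analysis keeps the exploration counts hidden. Our counts are public, and conditioning on them makes the assignments dependent. We therefore fix the counts in advance and recover independence through a lottery, in the spirit of random check-ins [BKMTT20].

Choose integers $1\le s\le h\le w$ with $s\le K$. In this section, put $\gamma=s/h$, $\Lambda=\log(4T^3)$ and
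$$\lambda_1=\min\Big\{\frac14,\frac{\eta h}{60s^\theta}\Big\},\quad\lambda_2=\min\Big\{\frac14,\frac{\eta h}{60}\Big\},\quad n_j=2^{j-1},\quad e_j=\sqrt{n_j\Lambda}+\frac\Lambda{\lambda_1}.$$

Cut each window into as many *batches* of $h$ rounds as fit, followed by fewer than $h$ leftover rounds. Split the arms into $\lceil K/s\rceil$ fixed groups of size at most $s$. A *sweep* is a run of $\lceil K/s\rceil$ consecutive batches, one for each group.

**Algorithm 1** Seat-Lottery Elimination

1. Start with the active set $\mathcal A_1=[K]$ and the leader $b_1=1$. Phase $j=1,2,\dots$ consists of $n_j$ sweeps. Play the current leader in all leftover rounds, and stop at time $T$.
2. In each batch, create $h$ seats. Each active arm of the batch's group labels one *trial seat*. The leader $b_j$ labels all other seats.
3. Before the batch, draw an independent uniform seat for each of its users. Each drawn seat is *claimed* by the earliest user who drew it. Assign the remaining users to the unclaimed seats in order. Every user receives the arm labelling their seat.
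4. For $i\in\mathcal A_j$, let $S_i$ be the total reward observed at the claimed trial seats of arm $i$ during phase $j$.
5. When phase $j$ is complete, draw $U_i=S_i+\mathrm{Lap}(1/\lambda_1)$ independently for $i\in\mathcal A_j$. With fresh randomness, draw $b_{j+1}\in\mathcal A_j$ with probabilities proportional to $e^{\lambda_2S_i}$. Set
$$\mathcal A_{j+1}=\Big\{i\in\mathcal A_j:\ U_i\ge\max_{k\in\mathcal A_j}U_k-2e_j\Big\}.$$

**Claim 4.1.** *The output $C_w$ of Algorithm 1 is $(\eta,0)$-DP for entry neighbors if $\theta=0$. For user neighbors, it is $\eta^2$-zCDP if $\theta=\frac12$, and $(\eta,0)$-DP if $\theta=1$.*

*Proof.* Let $O_j=(U,b_{j+1})$ be the output of phase $j$. Every seat is filled and no batch crosses a window boundary, so $C_w$ is a function of $(O_1,O_2,\dots)$. It suffices to prove privacy of this sequence.

Suppose the tables differ in row $t$. Unless $t$ belongs to a batch of a complete phase $j$, the sequence does not depend on that row. Otherwise, condition on the seat draws of all other users and on $O_1,\dots,O_{j-1}$. These have the same joint law under both tables. Given also $O_j$, so do the later outputs. We therefore need only compare the conditional laws $P,P'$ of $O_j$.

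Let $S^0$ be the vector of sums obtained if user $t$ makes no draw. Let $Q$ be the law of step 5 applied to $S^0$. Let $J$ be the set of arms with a trial seat in the batch of $t$, so $|J|\le s$.

The draw of user $t$ can change the claimant of only the seat drawn. If that is the trial seat of $i\in J$, then $S_i^0$ changes by some $d_i\in[-1,1]$ and the other sums stay the same. The number $d_i$ depends on row $t$ only through $x_{t,i}$. Any other draw changes no sum. Thus
$$\frac{dP}{dQ}=1+Z,\qquad Z=\frac1h\sum_{i\in J}(\psi_i\varphi_i-1).$$
Here $\psi_i\in[e^{-\lambda_1},e^{\lambda_1}]$ is the likelihood ratio of the shifted Laplace variable. It depends only on $U_i$ and has mean one under $Q$. If $p$ denotes the law of the new leader $b$ under $Q$, then
$$\varphi_i=\frac{e^{\lambda_2d_i\mathbb 1\{b=i\}}}{1+p_i(e^{\lambda_2d_i}-1)}\in[e^{-\lambda_2},e^{\lambda_2}].$$
In particular, $1/2\le1+Z\le2$. For $i\ne b$ we have $|\varphi_i-1|\le p_i(e^{\lambda_2}-1)$, and so
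$$\sum_{i\in J}\psi_i|\varphi_i-1|\le2e^{\lambda_1}(e^{\lambda_2}-1)\le3\lambda_2 .$$

Use primes for the second table. Since $\psi\varphi-1=(\psi-1)+\psi(\varphi-1)$,
$$Z-Z'=\frac1h\sum_{i\in J}(\psi_i-\psi_i')+W,\qquad|\psi_i-\psi_i'|\le3\lambda_1,\qquad|W|\le\frac{6\lambda_2}h. \tag{11}$$
Put $\kappa=(3\lambda_1s^\theta+6\lambda_2)/h\le0.15\,\eta$.

**Pure DP Case.** The sum in (11) has at most one nonzero term for entry neighbors, and at most $s$ for user neighbors. For $\theta=0$ and $\theta=1$ respectively, this gives $|Z-Z'|\le\kappa$. Hence $dP/dP'\le1+2\kappa\le e^\eta$.

**zCDP Case.** Under $Q$, the terms $\psi_i-\psi_i'$ are independent and centered. The variable $W$ is centered as well, because $Z$ and $Z'$ are. By Hoeffding's lemma, the two parts of (11) are sub-Gaussian with parameters $3\lambda_1\sqrt s/h$ and $6\lambda_2/h$. Hölder's inequality then gives $\mathbb E_Qe^{u(Z-Z')}\le e^{u^2\kappa^2/2}$ for all real $u$.

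Let $y=(Z-Z')/(1+Z')$. For $\alpha>1$,
$$\begin{aligned}
e^{(\alpha-1)\mathrm D_\alpha(P\|P')}&=\mathbb E_Q\big[(1+Z')(1+y)^\alpha\big]\\
&\overset{(a)}\le1+2\,\mathbb E_Q\big[(1+Z')(\cosh(\alpha y)-1)\big]\\
&\overset{(b)}\le1+4\,\mathbb E_Q\big[\cosh(2\alpha(Z-Z'))-1\big]\\
&\overset{(c)}\le\mathbb E_Q\cosh(4\alpha(Z-Z'))\ \le\ e^{8\alpha^2\kappa^2}.
\end{aligned}$$
Here (a) uses $(1+y)^\alpha\le e^{\alpha y}$, the inequality $e^u\le1+u+2(\cosh u-1)$, and $\mathbb E_Q[Z-Z']=0$. Step (b) uses $1/2\le1+Z'\le2$, and (c) uses $4(\cosh u-1)\le\cosh(2u)-1$.

For $\alpha\ge2$ we obtain $\mathrm D_\alpha\le16\alpha\kappa^2$. For $\alpha<2$, monotonicity gives $\mathrm D_\alpha\le\mathrm D_2\le32\kappa^2$. Both bounds are at most $\alpha\eta^2$. ∎

**Claim 4.2.** *On every instance, the regret of Algorithm 1 is at most a constant times*
$$\log^2T\cdot\Big(\sqrt{\frac{KT}\gamma}+\frac K{\eta s}+\min\Big\{\gamma T,\ \frac{\gamma K}{\eta s^{1-\theta}}\Big\}\Big). \tag{12}$$

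*Proof.* We may assume $K/\gamma\le T$, since otherwise the bound is trivial. Then $K/\gamma\le\sqrt{KT/\gamma}$.

Including leftover rounds, phase $j$ lasts $O(n_jK/\gamma)$ rounds. If complete, it lasts at least $n_jK/\gamma$ rounds. So there are $O(\log T)$ phases, and the complete ones satisfy $n_j\le\gamma T/K$.

A seat is claimed with probability $q=1-(1-1/h)^h\ge1/2$. In a complete phase, given the past, each $S_i$ is thus a sum of $n_j$ independent $[0,1]$ variables of mean $q\mu_i$. Hoeffding's inequality, the Laplace tail and the definition of $b_{j+1}$ show that, except with probability $4Ke^{-\Lambda}$, all $i\in\mathcal A_j$ satisfy
$$|S_i-qn_j\mu_i|\le\sqrt{n_j\Lambda},\qquad|U_i-S_i|\le\frac\Lambda{\lambda_1},\qquad S_{b_{j+1}}\ge S_i-\frac\Lambda{\lambda_2}.$$
Failure in some phase has probability at most $1/T$ and contributes at most $1$ to the regret.

When no failure occurs, an optimal arm is never eliminated. Every arm in $\mathcal A_{j+1}$ has gap at most $8e_j/n_j$, and $b_{j+1}$ has gap at most $(4\sqrt{n_j\Lambda}+2\Lambda/\lambda_2)/n_j$.

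The first phase costs $O(K/\gamma)$. In the later phases, the trial seats cost
$$O\Big(K\sum_je_j\Big)=O\Big(\sqrt{\gamma KT\Lambda}+\frac{K\Lambda^2}{\lambda_1}\Big).$$
They also cost at most $\gamma T$, which bounds their number. The other rounds cost
$$O\Big(\frac K\gamma\sum_j\Big(\sqrt{n_j\Lambda}+\frac\Lambda{\lambda_2}\Big)\Big)=O\Big(\sqrt{\frac{KT\Lambda}\gamma}+\frac{K\Lambda^2}{\gamma\lambda_2}\Big).$$
Substituting $\lambda_1$, $\lambda_2$ and $h=s/\gamma$ gives (12). ∎

**Choice of parameters.** Let $r=\sqrt{KT}+1/\eta+\min\{A,B_\theta\}$. If $r\ge T$, always playing one arm suffices, so assume $r<T$. Since $B_\theta\ge K/(\eta w)$ and $A\ge\min\{T,K/(\eta w)\}$, we have $r\ge K/(\eta w)$. Set
$$g=\max\Big\{\frac{KT}{r^2},\frac K{\eta wr}\Big\}\le1,\qquad h=\min\{w,\lfloor K/g\rfloor\},\qquad s=\lceil gh\rceil.$$
Then $s\le\min\{h,K\}$. By (4), $r\lesssim\sqrt{KT}+K/\eta$, which implies $gw\gtrsim1$. Consequently $s\asymp\min\{K,gw\}$ and $\gamma\asymp g$, so the first two terms in the parentheses of (12) are $O(r)$.

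If $r\ge A$, then $gT\le r$, which handles the third term. Otherwise $r\ge B_\theta$, and we use
$$\frac{\gamma K}{\eta s^{1-\theta}}\lesssim\frac{gK^\theta}\eta+\frac{Kg^\theta}{\eta w^{1-\theta}} .$$

- For $\theta=0$, the right side is at most $1/\eta+K/(\eta w)\le2r$.
- For $\theta=1$, it equals $2\max\{K^2T/(\eta r^2),\,K^2/(\eta^2wr)\}\le2r$.
- For $\theta=\frac12$, it equals
$$\max\Big\{\frac{K^{3/2}T}{\eta r^2},\frac{K^{3/2}}{\eta^2wr}\Big\}+\max\Big\{\frac{K^3T}{\eta^2wr^2},\frac{K^3}{\eta^3w^2r}\Big\}^{1/2}\le2r.$$
Three of the four entries are bounded directly by $r\ge B_{1/2}$. For the remaining one, note that $K^{3/2}/(\eta^2w)=\big(K/(\eta w^{2/3})\big)^{3/2}\eta^{-1/2}\le r^2$.

The regret is therefore $O(\Phi_\theta\log^2T)$ under the three guarantees of Claim 4.1. The guarantee for $\theta=0$ implies the other entry-level guarantees, by Lemma 1.3.

For user-level DP with $\delta>0$, run the $\theta=\frac12$ policy with $\eta$ replaced by $\varepsilon/(3\sqrt{\log(1/\delta)})$. It is $(\varepsilon,\delta)$-DP by Lemma 1.3. The replacement increases $\Phi_{1/2}$ by a factor of at most $3\sqrt{\log(1/\delta)}$. This completes the proof of Theorem 1.5. ∎
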